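\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}(C)}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\title{Downstream Fairness from Multicalibration, Without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short analysis of the algorithm of Globus-Harris, Gupta, Jung, Kearns, Morgenstern and Roth for post-processing an $\alpha$-multicalibrated regression function into an accurate classifier that is fair to intersecting groups. The proof consists of one telescoping sum and two linear identities. It uses no strong duality, complementary slackness or minimax theorem. It gives the accuracy guarantee of their main theorem in full, and improves the excess error from $4\sqrt\alpha+5\alpha$ to $3\sqrt\alpha+4\alpha$. The fairness guarantee of that theorem is false as printed. The same telescoping sum proves a corrected version, and we give counterexamples showing that both its conclusion and its hypothesis have to change.
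\end{abstract}

\section{Introduction}

A standard task in fair machine learning is to minimize error over a class of models $\cH$ while keeping the false positive rates of a collection of groups $\cG$ within a tolerance $\gamma$ of the overall rate. \citet{source} showed that this need not be done from scratch for each choice of constraints. One can learn a multicalibrated regression function $\hat f$ once, treat it as the true conditional label expectation, and run gradient descent on the multipliers of the constraints. The output $\bar h$ is a mixture of thresholdings of $\hat f$.

Their main theorem (Theorem 4) compares $\bar h$ with the best $\gamma$-fair mixture $h^*$ of models in $\cH$. In notation that we recall in Section~\ref{sec:prelim}, it asserts that multicalibration error $\alpha$ gives
\begin{align}
\err(\bar h)&\le \err(h^*)+\alpha\big(5+2\sqrt{1/\alpha}\big)+2\sqrt\alpha=\err(h^*)+4\sqrt\alpha+5\alpha, \tag{A}\label{eq:A}\\
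w_g|\rho_g(\bar h)-\rho(\bar h)|&\le w_g|\rho_g(h^*)-\rho(h^*)|+w_g\alpha\qquad\text{for all }g\in\cG. \tag{F}\label{eq:F}
\end{align}
Our aim is a direct proof of this theorem, corrected where it must be.

\subsection{Our Results in Context}

The original proof passes through an exact primal-dual solution $(\hat h,\hat\lambda)$ of the linear program defined by $\hat f$. It compares $h^*$ with $\hat h$ using strong duality and complementary slackness for two programs. It compares $\hat h$ with $\bar h$ using a regret bound \citep{zinkevich}, the convergence of no-regret play to equilibrium \citep{freund}, and a theorem converting approximate equilibria into approximate solutions \citep{kearns}. A chain of seven lemmas joins these steps.

\paragraph{A Direct Comparison} We remove $(\hat h,\hat\lambda)$ from the argument. Each iterate of the algorithm is a best response among \emph{all} classifiers, so it can be compared with any classifier, feasible or not, at a price proportional to that classifier's constraint violation (Lemma~\ref{lem:compare}). Comparing with $h^*$ gives accuracy, and comparing with the constant $0$ gives fairness. The only outside fact needed is that Euclidean projection onto a closed convex set does not increase the distance to a point of that set. This also closes a gap: the original proof applies the algorithm's norm bound $C$ to $\hat\lambda$, which need not satisfy it.

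\paragraph{The Correct Fairness Guarantee} We prove \eqref{eq:A} with smaller constants. We do not prove \eqref{eq:F}, which fails on a two-point domain even when $\hat f$ is the true conditional label expectation. In its place we bound the left side of \eqref{eq:F} by $\gamma+\sqrt\alpha+3\alpha$, and by $\gamma+4\alpha$ when $\gamma\ge2\sqrt\alpha$. For this we assume multicalibration for products of a group with a thresholding function. The original fairness argument applies multicalibration to such products without assuming it. We show that under the printed hypotheses alone the violation can be at least $1/20$ for arbitrarily small $\alpha$.

\subsection{Additional Related Work}

The ingredients of our proof are known. The telescoping sum is that of \citet{zinkevich}. Combining it with best responses to control an average of primal iterates is standard for dual subgradient methods \citep{nedic,beck} and in drift-plus-penalty analysis \citep{neely}, and Lemma~\ref{lem:compare} is an inequality of this familiar kind. \citet{agarwal} and \citet{kearns} also bound fairness violations by comparison with a feasible classifier. Our contribution is the observation that such an inequality, applied to the possibly infeasible $h^*$, replaces the whole duality argument, together with the correction of \eqref{eq:F}.

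To pass between true and predicted labels we follow the approach of \citet{lossoi} to omniprediction \citep{omni}. The closest earlier simplification is Lemma 3.1 of \citet{hu}, which does this for constrained problems. It starts from a near-optimal solution of the predicted problem with \emph{relaxed} constraints, and is applied there to groups that partition the domain. It does not analyze the algorithm studied here, which runs on the unrelaxed constraints. \citet{xian} treat overlapping groups through linear programming duality, and bound excess risk by an $L^1$ distance to the Bayes optimal predictors. \citet{bechavod} study omniprediction with long-term constraints online.

\subsection{Limitations}

Like the theorem we reprove, we treat false positive rates, and we give the algorithm exact expectations and the constants $\beta_g$ defined below. The source leaves its step size unspecified, and it has a sign mismatch between its thresholding functions and its algorithm. We fix conventions for both in Section~\ref{sec:structure}. Appendix~\ref{ap:conventions} shows that \eqref{eq:A} also holds if either is resolved in the other natural way. All statement numbers and corrections refer to the arXiv version of September 2022; we have not examined the later conference version.

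\section{Preliminaries}\label{sec:prelim}

Examples $(x,y)\in\cX\times\{0,1\}$ come from a fixed distribution with $\Pr[y=0]>0$, and $f^*(x)=\E[y\mid x]$. We identify a randomized classifier with the function $h:\cX\to[0,1]$ giving its probability of predicting $1$. For a class $\cH$ of Boolean classifiers, $\Delta\cH$ is the set of their mixtures. The groups form a finite set $\cG$ of functions $g:\cX\to\{0,1\}$ that includes the constant $I\equiv1$. The product of two classes, such as $\cG\times\cH$, is the class of pointwise products.

\begin{definition}[False Positive Fairness]
Let $\err(h)$ be the misclassification probability of $h$, let $\rho_g(h)$ be its false positive rate on group $g$, and let $\rho=\rho_I$. Put $w_g=\Pr[g(x)=1,y=0]$ and $\beta_g=\Pr[g(x)=1\mid y=0]$. The \emph{disparity} of $h$ on $g$ is $D_g(h)=w_g(\rho_g(h)-\rho(h))$, taken to be $0$ if $w_g=0$. We call $h$ \emph{$\gamma$-fair} if $|D_g(h)|\le\gamma$ for all $g\in\cG$.
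\end{definition}

Since $w_g=\beta_g\Pr[y=0]$, conditioning on $x$ gives
\[
\err(h)=\E[f^*+(1-2f^*)h],\qquad D_g(h)=\E[(1-f^*)(g-\beta_g)h].
\]
Fix a regression function $\hat f:\cX\to R$, with $R\subseteq[0,1]$ discrete. Define $\herr$ and $\hat D_g$ by the same formulas with $\hat f$ in place of $f^*$. Writing $r=\hat f-f^*$ and subtracting, we get
\begin{equation}\label{eq:transfer}
\err(h)-\herr(h)=2\E[rh]-\E[r],\qquad D_g(h)-\hat D_g(h)=\E[rgh]-\beta_g\E[rh].
\end{equation}

\begin{definition}[Multicalibration \citep{hkrr,omni,source}]
The function $\hat f$ is \emph{jointly $\alpha$-multicalibrated} for a class of functions $c:\cX\times R\to\{0,1\}$ if each $c$ in the class satisfies
\[
\sum_{v\in R}\Big|\E\big[r(x)\,c(x,v)\,\one[\hat f(x)=v]\big]\Big|\le\alpha.
\]
We drop the word ``jointly'' when the functions do not depend on $v$.
\end{definition}

We use only one consequence. Call $\phi:\cX\to[0,1]$ \emph{unbiased} if $|\E[r\phi]|\le\alpha$. By the triangle inequality, each function $c(x,\hat f(x))$ is unbiased, and so is every mixture of such functions.

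We assume $0<\alpha\le1$ and $0\le\gamma\le1$. Nothing is lost: for $\alpha>1$ the bounds are trivial, and for every $\gamma\ge1$ all classifiers are $\gamma$-fair and the algorithm below keeps its multipliers at $0$.

\section{The Structure of the Post-Processing}\label{sec:structure}

The post-processing tries to minimize $\herr(h)$ subject to $z(h)\le0$, where $z(h)\in\mathbb R^{2|\cG|}$ has coordinates $z_g^\pm(h)=\pm\hat D_g(h)-\gamma$.

\begin{definition}[Lagrangian and Violation]
For $C>0$, let $\Lambda=\{\lambda\in\mathbb R_{\ge0}^{2|\cG|}:\|\lambda\|_1\le C\}$, and define
\[
\hat L(h,\lambda)=\herr(h)+\langle\lambda,z(h)\rangle,\qquad V(h)=\max_{g\in\cG}\big(|\hat D_g(h)|-\gamma\big)_+.
\]
\end{definition}

The inner product is maximized over $\Lambda$ either at $0$ or by putting weight $C$ on the largest coordinate of $z(h)$. Hence
\begin{equation}\label{eq:max}
\max_{\lambda\in\Lambda}\hat L(h,\lambda)=\herr(h)+C\,V(h).
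\end{equation}

\begin{definition}[Thresholding Functions]\label{def:threshold}
Let $a_\lambda(x)=\sum_{g\in\cG}(\lambda_g^+-\lambda_g^-)(g(x)-\beta_g)$, and define
\[
s_\lambda(x,v)=\one\big[1-2v+(1-v)a_\lambda(x)\le0\big],\qquad \cB=\{s_\lambda:\lambda\in\Lambda\}.
\]
\end{definition}

Up to terms that do not involve $h$, the Lagrangian equals $\E[(1-2\hat f+(1-\hat f)a_\lambda)h]$. So $s_\lambda(x,\hat f(x))$ is a \emph{best response}: it minimizes $\hat L(\cdot,\lambda)$ over all randomized classifiers.

\subsection{Computing the Post-Processed Classifier}

\begin{algorithm}[H]
\caption{Projected gradient descent \citep{source}}\label{alg}
Set $\lambda^0=0$, $T=\lceil\frac14C^2(C^2+4|\cG|)^2\rceil$ and $\eta=1/\sqrt T$\;
\For{$t=1,\dots,T$}{
$h_t(x)=s_{\lambda^{t-1}}(x,\hat f(x))$\;
$\lambda^t=$ the Euclidean projection of $\big(\lambda^{t-1}+\eta z(h_t)\big)_+$ onto $\{\lambda:\|\lambda\|_1\le C\}$\;
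}
Output $\bar h=\frac1T\sum_{t=1}^Th_t$\;
\end{algorithm}

\medskip
The source writes $h_t$ as a rule with five cases. They amount to predicting $1$ exactly when $(2+a_{\lambda^{t-1}})\hat f\ge1+a_{\lambda^{t-1}}$, which is the rule above. Projection onto the $\ell_1$ ball preserves nonnegativity, so every $\lambda^t$ lies in $\Lambda$. The following lemma assumes nothing about $\hat f$.

\begin{lemma}\label{lem:compare}
For every randomized classifier $h$,
\[
\herr(\bar h)+C\,V(\bar h)\le\herr(h)+C\,V(h)+\frac1C.
\]
\end{lemma}

\begin{proof}
Fix $\mu\in\Lambda$ and let $d_t=\|\lambda^t-\mu\|_2^2$. Taking the positive part and projecting onto the ball are both projections onto convex sets that contain $\mu$. Also $\|z(h_t)\|_2^2=2\sum_g(\hat D_g(h_t)^2+\gamma^2)\le4|\cG|$. Therefore
\[
d_t\le\|\lambda^{t-1}+\eta z(h_t)-\mu\|_2^2\le d_{t-1}-2\eta\big(\hat L(h_t,\mu)-\hat L(h_t,\lambda^{t-1})\big)+4\eta^2|\cG|.
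\]
Since $h_t$ is a best response, \eqref{eq:max} gives $\hat L(h_t,\lambda^{t-1})\le\hat L(h,\lambda^{t-1})\le\herr(h)+CV(h)$. Substituting,
\begin{equation}\label{eq:step}
\hat L(h_t,\mu)\le\herr(h)+C\,V(h)+\frac{d_{t-1}-d_t}{2\eta}+2\eta|\cG|.
\end{equation}
Average over $t$. The left side becomes $\hat L(\bar h,\mu)$. Since $d_0\le C^2$, the last two terms average to at most
\[
\frac{C^2}{2\eta T}+2\eta|\cG|=\frac{C^2+4|\cG|}{2\sqrt T}\le\frac1C.
\]
Now maximize over $\mu$ using \eqref{eq:max}.
\end{proof}

\subsection{When the Regression Function is Multicalibrated}

\begin{theorem}\label{thm:main}
Let $C=1/\sqrt\alpha$. Suppose that $\hat f$ is $\alpha$-multicalibrated for $\cG$, $\cH$ and $\cG\times\cH$, and jointly $\alpha$-multicalibrated for $\cB$. Let $\bar h$ be the output of Algorithm~\ref{alg}.
\begin{enumerate}
\item[(a)] For every $\gamma$-fair $h^*\in\Delta\cH$, we have $\err(\bar h)\le\err(h^*)+3\sqrt\alpha+4\alpha$.
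\item[(b)] If $\hat f$ is also jointly $\alpha$-multicalibrated for $\cG\times\cB$, then for all $g\in\cG$,
\[
w_g|\rho_g(\bar h)-\rho(\bar h)|\le\gamma+\sqrt\alpha+3\alpha.
\]
When $\gamma\ge2\sqrt\alpha$, the right side can be replaced by $\gamma+4\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The functions $h^*$, $gh^*$ and $\bar h$ are unbiased, being mixtures from $\cH$, $\cG\times\cH$ and $\cB$ respectively. As $h^*$ is $\gamma$-fair, the second identity in \eqref{eq:transfer} gives $V(h^*)\le2\alpha$. Hence
\begin{align*}
\err(\bar h)-\err(h^*)&\le\herr(\bar h)-\herr(h^*)+4\alpha&&\text{by the first identity in \eqref{eq:transfer}}\\
&\le C\,V(h^*)+1/C+4\alpha&&\text{by Lemma~\ref{lem:compare} with $h=h^*$}\\
&\le3\sqrt\alpha+4\alpha.
\end{align*}

(b) Write $\bar V=V(\bar h)$. Now $g\bar h$ is unbiased too, so \eqref{eq:transfer} gives $|D_g(\bar h)|\le\gamma+\bar V+2\alpha$. Since $V(0)=0$ and $\herr$ takes values in $[0,1]$, Lemma~\ref{lem:compare} with $h=0$ gives $C\bar V\le1+1/C$. That is, $\bar V\le\sqrt\alpha+\alpha$.

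If $\gamma\ge2\sqrt\alpha=2/C$, take instead $h=\frac{\gamma}{\gamma+\bar V}\bar h$. Then $V(h)=0$ because each $\hat D_g$ is linear, and $\herr(h)-\herr(\bar h)\le\E|h-\bar h|\le\bar V/\gamma\le C\bar V/2$. Lemma~\ref{lem:compare} gives $C\bar V\le C\bar V/2+1/C$, so $\bar V\le2\alpha$.
\end{proof}

\begin{remark}
The extra hypothesis in (b) is automatic when the groups other than $I$ are disjoint. In that case $a_\lambda$ is constant on each $g\ne I$, so $g(x)s_\lambda(x,v)=g(x)\one[v\in S]$ for some $S\subseteq R$, and multicalibration for $\cG$ applies.
\end{remark}

\section{Counterexamples}\label{sec:counter}

The proof of Theorem~\ref{thm:main} is complete. This section explains why part (b) differs from \eqref{eq:F}; its proofs are in Appendix~\ref{ap:proofs}. First, even for a perfect regression function, the bound must refer to $\gamma$ in place of the disparity of $h^*$, and at $\gamma=0$ it needs slack of order $\sqrt\alpha$.

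\begin{proposition}\label{prop:two}
For every $\alpha\in(0,1]$ and $C=1/\sqrt\alpha$, there are instances with $|\cX|=2$, $\cG=\{I,g\}$, $\hat f=f^*$ and $D_g(h^*)=0$ in which, respectively,
\begin{enumerate}
\item[(i)] $\gamma=1$ and $D_g(\bar h)=1/8$;
\item[(ii)] $\gamma=0$ and $D_g(\bar h)\ge\max\{\sqrt\alpha/10,\ 4w_g/5\}$.
\end{enumerate}
In particular, \eqref{eq:F} fails for every $\alpha<4/5$.
\end{proposition}

Second, when groups intersect, the printed hypotheses do not give any bound of the form $\gamma+o(1)$ as $\alpha\to0$ that is uniform over instances.

\begin{proposition}\label{prop:cube}
For every $\alpha\in(0,1]$ there is an instance with $\gamma=0$ that satisfies the hypotheses of Theorem~\ref{thm:main}(a) and has $|D_g(\bar h)|\ge1/20$ for some $g\in\cG$. In it, $\hat f$ is also jointly $\alpha$-multicalibrated for the class obtained by reversing the inequality in Definition~\ref{def:threshold}.
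\end{proposition}

\appendix

\section{Proofs from Section~\ref{sec:counter}}\label{ap:proofs}

In all of the examples $\cH=\{0\}$, so $h^*=0$ has zero disparity on every group.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $x$ be uniform on $\{0,1\}$, with $g(x)=x$, $f^*(0)=0$ and $f^*(1)=1-\delta$. Then $w_g=\delta/2$ and $\beta_g=\delta/(1+\delta)$. Used as a classifier, $g$ has disparity $D_g(g)=w_g/(1+\delta)$.

(i) Take $\delta=1/3$ and $\gamma=1$. Then $z(h)\le0$ for all $h$, so $\lambda^t=0$ throughout. Hence $\bar h=\one[\hat f\ge1/2]=g$, whose disparity is $1/8$.

(ii) Take $\delta=1/(C+3)\le1/4$ and $\gamma=0$. For every $\lambda\in\Lambda$, the quantity $1-2\hat f+(1-\hat f)a_\lambda$ is at most $-1+\delta(2+C)<0$ at $x=1$, and at least $1-C\delta>0$ at $x=0$. So $h_t=g$ in every round, and $D_g(\bar h)=w_g/(1+\delta)=1/(2C+8)$. This is at least $4w_g/5$ and at least $1/(10C)$.
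\end{proof}

In (ii), the unique best response to every $\lambda\in\Lambda$ is infeasible. So no optimal multiplier $\hat\lambda$ has $\|\hat\lambda\|_1\le C$, which is the gap mentioned in the introduction.

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Fix an odd $m\ge\alpha^{-2}$ and let $n=m^2$. For $u=(u_0,\dots,u_n)\in\{\pm1\}^{n+1}$, let $M=\sign(u_1+\dots+u_n)$, and write $\E_u$ for the uniform average. The domain consists of two copies $A,B$ of this cube:
\begin{center}
\begin{tabular}{lccc}
\toprule
point & $2^{n+1}\times$ probability & $\hat f$ & $f^*$\\
\midrule
$(A,u)$ & $1/2$ & $1/2$ & $(1-u_0M)/2$\\
$(B,u)$ with $M=1$ & $3/4$ & $2/3$ & $2/3$\\
$(B,u)$ with $M=-1$ & $1/4$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The groups are $I$ and $g_i=(1+u_i)/2$ for $0\le i\le n$. For every function $\phi$,
\begin{equation}\label{eq:cube}
\E[r\phi]=\tfrac14\E_u[u_0M\,\phi(A,u)],\qquad \E[(1-\hat f)\phi]=\tfrac14\E_u[\phi(A,u)+\phi(B,u)].
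\end{equation}

\emph{The hypotheses hold.} The function $u_0M$ has mean zero and is even under $u\mapsto-u$, so it is orthogonal to constants and to odd functions. Since $r$ is supported on a single level set of $\hat f$, it follows that $\hat f$ is exactly multicalibrated for $\cG$, $\cH$ and $\cG\times\cH$. By \eqref{eq:cube} we also have $\E[(1-f^*)u_i]=0$. So $\beta_{g_i}=1/2$, and $a_\lambda=\sum_{i=0}^nb_iu_i$ for some reals $b_i$.

On $A$, the thresholding functions of the two orientations are
\[
\one[\pm a_\lambda\le0]=\tfrac12\big(1\mp\sign(a_\lambda)+\one[a_\lambda=0]\big),
\]
where $\sign(0)=0$. Their joint multicalibration error is therefore $|Q|/8$, where $Q=\E_u[u_0M\,\one[a_\lambda=0]]$. We show that $|Q|\le m^{-1/2}\le\alpha$.

Suppose that at least $m$ of $b_1,\dots,b_n$ are nonzero. By a theorem of \citet{erdos}, a sum of $m$ nonzero reals with independent uniform signs takes any given value with probability at most $\binom{m}{\lfloor m/2\rfloor}2^{-m}\le m^{-1/2}$. Conditioning on the remaining signs gives $|Q|\le\Pr_u[a_\lambda=0]\le m^{-1/2}$.

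Otherwise, partition $\{1,\dots,n\}$ into blocks $S_1,\dots,S_m$ of size $m$, with $S_1$ containing every $i\ge1$ for which $b_i\ne0$. Let $M_j=\E_u[M\mid (u_i)_{i\in S_j}]$. These functions are independent and have mean zero, and by symmetry they have equal second moments. Also $\E_u[MM_j]=\E_u[M_j^2]$. Hence $0\le\E_u[(M-\sum_jM_j)^2]=1-m\,\E_u[M_1^2]$, and so
\[
|Q|=\big|\E_u[u_0M_1\one[a_\lambda=0]]\big|\le\E_u[M_1^2]^{1/2}\le m^{-1/2}.
\]

\emph{The run of the algorithm.} We have $\hat D_I=0$, and $\hat D_{g_i}(h)=\frac18\E_u[u_i(h(A,u)+h(B,u))]$ by \eqref{eq:cube}. The first iterate $h_1$ equals $1$ on $A$ and $(1+M)/2$ on $B$. Thus $\hat D_{g_0}(h_1)=0$, and for $i\ge1$ we have $\hat D_{g_i}(h_1)=\kappa:=\E_u[u_1M]/16\in(0,1)$. Since $\eta\le1/(2|\cG|)<1/n$ and $C\ge1$, projecting onto the ball has no effect, and
\[
a_{\lambda^1}=\tfrac12\eta\kappa(u_1+\dots+u_n).
\]
This has the sign of $M$ and absolute value less than $1$. So $h_2$ equals $(1-M)/2$ on $A$ and $(1+M)/2$ on $B$. These sum to $1$, which gives $z(h_2)=0$. The multipliers never move again, and $h_t=h_2$ for all $t\ge2$.

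\emph{The true disparity.} Since $\hat D_{g_0}(h_t)=0$ in every round, \eqref{eq:transfer} and \eqref{eq:cube} give $D_{g_0}(h_t)=\frac18\E_u[M\,h_t(A,u)]$. This is $0$ for $t=1$ and $-1/16$ afterwards. As $T\ge5$, we conclude that $|D_{g_0}(\bar h)|=(1-1/T)/16\ge1/20$.
\end{proof}

\section{Alternative Conventions}\label{ap:conventions}

\paragraph{Orientation of the Thresholds} \citet{source} print $s_\lambda(x,v)=\one[a_\lambda(x)\ge(2v-1)/(1-v)]$, and their Lemma 3 asserts that $h_t(x)=s_{\lambda^{t-1}}(x,\hat f(x))$. That identity needs the opposite inequality, which is the one in Definition~\ref{def:threshold}. One may instead keep the printed class and break ties in the algorithm toward $0$. Then $h_t$ is still a best response, so Lemma~\ref{lem:compare} is unchanged. Now $1-h_t$ comes from the printed class, and $I\in\cG$, so $|\E[r\bar h]|\le2\alpha$. The proof of Theorem~\ref{thm:main}(a) gives excess error $3\sqrt\alpha+6\alpha\le4\sqrt\alpha+5\alpha$, which is \eqref{eq:A}.

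\paragraph{Step Size} The source's algorithm takes a fixed $\eta$ as input, while its analysis quotes the regret bound for $\eta_t=1/\sqrt t$. With those steps, \eqref{eq:step} holds with $\eta_t$ in place of $\eta$. Any two points of $\Lambda$ have squared distance at most $2C^2$, and $\sum_{t\le T}\eta_t\le2\sqrt T$. Summation by parts then bounds the average of the last two terms of \eqref{eq:step} by $(C^2+4|\cG|)/\sqrt T\le2/C$. The excess error in Theorem~\ref{thm:main}(a) becomes $4\sqrt\alpha+4\alpha$, which again gives \eqref{eq:A}.

\end{document}
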